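\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cU}{\mathcal U}
\newcommand{\cM}{\mathcal M}
\newcommand{\Sym}{\mathbb S}
\newcommand{\sD}{\mathsf D}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Generic Identification of Panel Multinomial Choice Models\\ with Two Regressors and No Exclusion Restrictions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies panel multinomial choice with $K+1\ge3$ alternatives, fixed effects and stationary shocks of unknown distribution, when every regressor may enter the utility of every alternative. The regressors are continuous, their histories have full support on a bounded rectangle, and they move the utility vector in at least two directions. For every shock distribution that meets a regularity condition, and for a generic distribution of the fixed effects, $K+1$ periods point identify linear or additive utilities, and $K+2$ periods point identify unrestricted smooth utilities, up to location and one common scale. Two regressors thus suffice for any number of alternatives. When only stationarity is maintained, the count $K+1$ is exact: with two regressors, a positive continuous shock density and at most $K$ periods, almost every coefficient matrix is interior to its sharp identified set. In a cross section with shocks independent of the regressors, linear and additive utilities are also generically identified, and under smoothness and rank conditions an eigenvector estimator of the linear coefficients is root-$n$ asymptotically normal.
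\end{abstract}

\section{Introduction}

An agent $i$ is observed for $T$ periods, and in each of them she picks one of the alternatives $k=0,\dots,K$, where $K\ge2$. Her utility from alternative $k$ in period $t$ is
\begin{equation}\label{eq:model}
u^k(X_{it})+A_i^k+\epsilon_{it}^k .
\end{equation}
Here $X_{it}$ is a vector of $d$ continuous regressors, $A_i^k$ is a fixed effect that may depend on the regressors, and $\epsilon_{it}^k$ is a shock whose distribution is unknown but does not change over time. The indicator $Y_{it}^k$ equals one when $k$ maximizes (\ref{eq:model}). Agents are sampled independently, and $u^0=A_i^0=\epsilon_{it}^0=0$. The leading case is
\begin{equation}\label{eq:linear}
u^k(z)=\beta^{k\prime}z,\qquad B=(\beta^1,\dots,\beta^K)\in\R^{d\times K},\qquad \beta^0=0 .
\end{equation}
This is the usual specification for the choice of an occupation, a labor market state or a political party. The regressors describe the agent, and none of them is excluded from any utility.

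Shi, Shum and Song (2018) showed that a multinomial model with fixed effects can be point identified without specifying the distribution of the shocks. Their argument rests on cyclic monotonicity, and their primitive conditions call for regressors that move the utility of one alternative while the others stay fixed. Model (\ref{eq:linear}) offers no such regressors. If $d\le K$ and $B$ has full rank, it does not even impose an index restriction, since every function of $z$ is a function of $B'z$. One might therefore expect that $B$ can be learned only through a distributional assumption.

We show that this is not so. Suppose that the history of the regressors has full support on a rectangle, however small, and that the Jacobian of $u=(u^1,\dots,u^K)'$ has rank at least two. Identification is always meant up to location and a single scale common to all alternatives. The main results are the following.
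\begin{enumerate}
\item For every regular shock distribution and a generic distribution of the fixed effects, $K+1$ periods identify an additive $u$ among all additive functions, and hence identify $B$ in (\ref{eq:linear}). With $K+2$ periods, $u$ is identified among all continuously differentiable functions (Theorem \ref{thm:generic}). The competing models need only have stationary, absolutely continuous shocks.
\item If $(T-1)(d-1)<K$, the shock density is positive and suitably regular, and $B$ is in general position, then every matrix near $B$ is observationally equivalent to $B$ (Theorem \ref{thm:few}). With two regressors, the number of periods needed is therefore exactly the number of alternatives.
\item In a cross section with shocks independent of the regressors, additive utilities are generically identified. In the smooth linear model of rank $d$, our rank condition is necessary as well as sufficient. Under that condition and further smoothness, $B$ is estimable at the rate $\sqrt n$ (Theorem \ref{thm:cs}).
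\end{enumerate}
The words ``regular'' and ``generic'' are defined in Sections 2 and 3.3. Logit and nondegenerate probit shocks are regular. Discrete time-varying regressors, including time dummies, are outside the scope of the paper.

The argument starts, as that of Shi, Shum and Song does, from the fact that choice probabilities are the gradient of the social surplus. They use the convexity of the surplus. We use the symmetry of its Hessian, which yields one linear equation at each point of a two-dimensional regressor space. Two steps turn this into identification. First, we give moment inequalities that assign a period to each alternative and that impose these equations on every competing model, smooth or not. Second, we show that shifting the Hessian by the fixed effects produces enough independent equations, whatever the regular shock distribution.

Stationarity was introduced for binary panels by Manski (1987). Multinomial panels are studied under it by Khan, Ouyang and Tamer (2021), Gao and Li (2020), and Pakes and Porter (2024), who obtain the sharp inequalities for two periods. Their point identification results use alternative-specific regressors. Mbakop (2023) and Chesher, Rosen and Zhang (2026) give general ways to characterize sharp identified sets in longer panels; our question is when that set is a point. Following Hoderlein and White (2012), Chernozhukov, Fern\'andez-Val and Newey (2019) identify derivatives of choice probabilities from agents whose regressors barely move, and use them to identify a coefficient on alternative-specific regressors. Our estimator is built on those derivatives. With independent logit shocks, $B$ is identified by the conditional likelihood of Chamberlain (1980).

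In cross sections, Keane (1992) documented that even the probit model is fragile without exclusion restrictions. Distribution-free treatments such as Matzkin (1993), Lee (1995), Lewbel (2000) and Bhattacharya (2025) rely on regressors attached to particular alternatives. Berry and Haile (2024) allow consumer characteristics that are not so attached, but their baseline result uses at least $K$ of them. The closest idea is that of Allen and Rehbeck (2019), who identify utility indices from the symmetry of the same Hessian when each alternative has regressors of its own. The use of symmetry for identification is theirs. What is new here, as far as we know, is that it works without exclusions, with two regressors for any $K$, and under stationarity alone, together with the exact number of periods that this takes.

Section 2 gives two properties of random utility models. Section 3 contains the identification results for panels, and Section 4 an estimator. Section 5 treats cross-sectional and aggregate data, and Section 6 concludes. Proofs not given in the text are in the appendices.

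\section{Adverse Assignments and Multinomial Choice Models}

Let $\zeta\in\R^K$ have an absolutely continuous distribution $F$. For $v\in\R^K$, with $v^0=\zeta^0=0$, let $p_F^k(v)$ be the probability that $k$ maximizes $v^k+\zeta^k$, and write $p_F=(p_F^1,\dots,p_F^K)'$. With $m(v)=\max\{0,v^1,\dots,v^K\}$, the social surplus is
\[
G_F(v)=E[m(v+\zeta)-m(\zeta)].
\]
It is convex and differentiable, and $\nabla G_F=p_F$ (McFadden, 1981; S{\o}rensen and Fosgerau, 2022). If $p_F$ is continuously differentiable ($C^1$), its Jacobian $H_F$ therefore belongs to the space $\Sym$ of symmetric $K\times K$ matrices. We call $F$ \emph{regular} if it is absolutely continuous, $p_F$ is $C^1$, and $H_F$ is bounded and everywhere positive definite.

Our inequalities rest on the following notion.

\begin{definition}[Adverse Assignment]
Let $v_1,\dots,v_T\in\R^K$. A map $\sigma:\{0,\dots,K\}\to\{1,\dots,T\}$ is adverse for $(v_1,\dots,v_T)$ if
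\begin{equation}\label{eq:adverse}
v^k_{\sigma(k)}-v^l_{\sigma(k)}\ \le\ v^k_{\sigma(l)}-v^l_{\sigma(l)}\qquad\text{for all }k\ne l .
\end{equation}
\end{definition}

In words, each alternative fares no better against a rival in its own period than in the rival's period.

\begin{lemma}[Assignment]\label{lem:assign}
If $F$ is absolutely continuous and $\sigma$ is adverse, then $\sum_{k=0}^Kp_F^k(v_{\sigma(k)})\le1$.
\end{lemma}

\begin{proof}
Let $E_k$ be the set of $\zeta$ for which $k$ is the unique best alternative at $v_{\sigma(k)}$. Its probability is $p^k_F(v_{\sigma(k)})$. On $E_k\cap E_l$ we would have
\[
\zeta^l-\zeta^k<v^k_{\sigma(k)}-v^l_{\sigma(k)}\le v^k_{\sigma(l)}-v^l_{\sigma(l)}<\zeta^l-\zeta^k .
\]
Hence the sets $E_k$ are disjoint.
\end{proof}

The lemma is an instance of revealed stochastic preference (McFadden and Richter, 1990). When $\sigma$ takes two values, it gives the inequalities of Pakes and Porter (2024). We will use assignments that take up to $K+1$ values.

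The second property says that the Hessians at distinct points obey no linear relation that survives all shifts.

\begin{lemma}[Shifts]\label{lem:shift}
If $F$ is regular and $v_1,\dots,v_N\in\R^K$ are distinct, then the tuples $(H_F(v_1+a),\dots,H_F(v_N+a))$, $a\in\R^K$, span $\Sym^N$.
\end{lemma}

\section{Panel Models with Fixed Effects and No Exclusion Restrictions}

We drop the index $i$. The regressors take values in a bounded open rectangle $\cX\subset\R^d$. We write $z$ for a point of $\cX$, and $x=(x_1,\dots,x_T)$ for a value of the history $X=(X_1,\dots,X_T)$. The vectors $Y_t$, $A$ and $\epsilon_t$ collect the coordinates $k=1,\dots,K$, and $Du$ is the $K\times d$ Jacobian of $u$.

\subsection{Moment Inequalities}

The model is defined by one assumption.

\begin{assumption}\label{ass:stat}
Given $X=x$, the vectors $A+\epsilon_t$, $t=1,\dots,T$, have a common absolutely continuous distribution $F_x$.
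\end{assumption}

This holds if the shocks have a common absolutely continuous distribution given $(X,A)$. It allows any dependence across alternatives and across periods. Writing $p(v|x)=p_{F_x}(v)$, we have $E[Y_t|X=x]=p(u(x_t)|x)$.

The \emph{sharp identified set} $\Theta$ consists of the $C^1$ functions $\tilde u:\cX\to\R^K$ that generate the distribution of $(Y_1,\dots,Y_T,X)$ with some fixed effects and shocks satisfying Assumption \ref{ass:stat}. Applying Lemma \ref{lem:assign} to the competing model gives the next result.

\begin{lemma}\label{lem:ineq}
Let $\tilde u\in\Theta$. For every $\sigma$, the inequality $\sum_{k=0}^KE[Y^k_{\sigma(k)}|X]\le1$ holds almost surely on the event that $\sigma$ is adverse for $(\tilde u(X_1),\dots,\tilde u(X_T))$.
\end{lemma}

\subsection{Point Identification of the Utilities}

We consider three classes of $C^1$ utilities: the affine functions $\cU_{\rm lin}$, the additive functions $\cU_{\rm add}$, which have the form $\sum_{r=1}^du_r(z_r)$ with $u_r$ taking values in $\R^K$, and the class $\cU_{\rm all}$ of all $C^1$ functions. We say that $u\in\cU$ is \emph{point identified in} $\cU$ if
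\[
\Theta\cap\cU=\{\lambda u+c:\lambda>0,\ c\in\R^K\}.
\]
The next assumption describes the true model. It is not imposed on competing models.

\begin{assumption}\label{ass:true}
\textup{(a)} The history $X$ falls in each nonempty open subset of $\cX^T$ with positive probability.

\textup{(b)} The function $u$ is $C^1$ and nonconstant. The Jacobian $H(v|x)$ of $p(v|x)$ in $v$ exists, is positive definite, and is jointly continuous in $(v,x)$.
\end{assumption}

Let $T\ge K+1$. Consider a history whose first $K+1$ entries equal $z$ and whose remaining entries, if any, are $w\in\cX^{T-K-1}$. Put
\[
H_{z,w}=H\big(u(z)\,\big|\,(z,\dots,z,w)\big).
\]
The restriction that we place on a candidate $\tilde u$ is that
\begin{equation}\label{eq:sym}
D\tilde u(z)'\,H_{z,w}\,Du(z)\quad\text{is symmetric for all }(z,w).
\end{equation}
This is a linear system in $\tilde u$. We say that the \emph{rank condition holds in} $\cU$ if its only solutions in $\cU$ are $\lambda u+c$ with $\lambda\in\R$ and $c\in\R^K$.

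\begin{theorem}\label{thm:sym}
Let $T\ge K+1$, and let Assumptions \textup{\ref{ass:stat}} and \textup{\ref{ass:true}} hold. Then every $\tilde u\in\Theta$ satisfies \textup{(\ref{eq:sym})}. If $u\in\cU$ and the rank condition holds in $\cU$, then $u$ is point identified in $\cU$.
\end{theorem}

To see the idea, let $d=2$ and take a linear candidate with coefficients $b^0=0,b^1,\dots,b^K$. Let $\Omega$ be the rotation by a right angle, and give alternative $k$ a period in which the regressors equal $z+h\Omega b^k$. Since $(b^k-b^l)'\Omega(b^k-b^l)=0$, this assignment is adverse for both signs of $h$. The sum in Lemma \ref{lem:ineq} equals one at $h=0$ and cannot exceed one, so its derivative at $h=0$ vanishes. That is equation (\ref{eq:sym}). The construction uses one period for each alternative.

\subsection{Primitive Conditions for Point Identification}

With two regressors, (\ref{eq:sym}) is a single equation at each $(z,w)$. Its strength comes from the variation of $H_{z,w}$.

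\begin{assumption}\label{ass:two}
The matrix $Du(z)$ has rank at least two at every $z\in\cX$.
\end{assumption}

In the linear model, this says that the points $\beta^0,\dots,\beta^K$ do not lie on a line.

\begin{theorem}[\textbf{Spanning Conditions}]\label{thm:span}
Let Assumptions \textup{\ref{ass:stat}--\ref{ass:two}} hold.

\textup{(a)} If $T\ge K+1$, $u\in\cU_{\rm lin}$, and the matrices $H_{z,w}$ span $\Sym$ as $(z,w)$ varies, then the rank condition holds in $\cU_{\rm lin}$.

\textup{(b)} If $T\ge K+2$ and, for each $z$ in a dense subset of $\cX$, the matrices $H_{z,w}$ span $\Sym$ as $w$ varies, then the rank condition holds in $\cU_{\rm all}$.
\end{theorem}

\noindent\textbf{Example 1 (Logit Data).} Let $e^1,\dots,e^K$ be the unit vectors, and let $e^0=0$. For logit shocks,
\[
H_F=\sum_{0\le k<l\le K}p_F^k\,p_F^l\,(e^k-e^l)(e^k-e^l)' .
\]
The rank-one matrices in this sum form a basis of $\Sym$, so spanning means that the products $p^k_Fp^l_F$ are linearly independent functions. Let $A$ be constant and $u$ linear. Apart from a common positive factor, the products are multiples of $\exp\{(\beta^k+\beta^l)'z\}$. The condition in (a) thus holds when the sums $\beta^k+\beta^l$, $k<l$, are distinct. A researcher who does not know that the data are logit can still recover $B$.

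\medskip
\noindent\textbf{Example 2 (Correlated Effects).} Keep the logit shocks, and let $A^k=\pi^{k\prime}(X_1+\dots+X_T)$ with $\pi^0=0$. The same calculation, now in the variable $x_T$, shows that the condition in (b) holds for every $u$ when the sums $\pi^k+\pi^l$, $k<l$, are distinct. The regressors of the last period shift the fixed effects but do not otherwise enter the earlier utilities. Dependence between fixed effects and regressors thus takes over the role of an exclusion restriction.

\medskip
These examples are typical. Let $\epsilon_t$ have a regular distribution $F$ given $(X,A)$, and let $\mu(\cdot|x)$ be the distribution of $A$ given $X=x$. Let $\cM$ be the set of weakly continuous maps $x\mapsto\mu(\cdot|x)$ on the closure of $\cX^T$. It is convex, and it is complete under the supremum over $x$ of the bounded Lipschitz distance. So is the subset $\cM_0$ of constant maps. For $\mu\in\cM$,
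\begin{equation}\label{eq:mix}
H(v|x)=\int H_F(v+a)\,\mu(da|x)
\end{equation}
is positive definite and jointly continuous.

\begin{definition}[Generic]
A property holds for generic $\mu\in\cM$ if it holds on a dense $G_\delta$ set $\cM^*\subset\cM$ with the following feature: for every $\mu\in\cM$ and $\mu^*\in\cM^*$, the mixture $(1-\tau)\mu+\tau\mu^*$ lies in $\cM^*$ for all but countably many $\tau\in[0,1]$. The definition for $\cM_0$ is the same.
\end{definition}

\begin{theorem}[\textbf{Generic Point Identification}]\label{thm:generic}
Let $F$ be any regular distribution, let $u$ be $C^1$, and let Assumptions \textup{\ref{ass:true}(a)} and \textup{\ref{ass:two}} hold.

\textup{(a)} If $T\ge K+1$ and $u\in\cU_{\rm add}$, then for generic $\mu\in\cM$, and also for generic $\mu\in\cM_0$, the rank condition holds and $u$ is point identified in $\cU_{\rm add}$.

\textup{(b)} If $T\ge K+2$, then for generic $\mu\in\cM$ the rank condition holds and $u$ is point identified in $\cU_{\rm all}$.
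\end{theorem}

Only the distribution of the fixed effects has to be generic; $F$ and $u$ are fixed in advance. Part (b) shows that the identification does not come from the functional form of the utilities.

\medskip
\noindent\textbf{Remark.} Cyclic monotonicity cannot deliver this result in a panel of any fixed length. Suppose that the eigenvalues of $H(v|x)$ lie in $[c,C]$, with $c>0$, for all $x$ and all $v$ in the convex hull of $u(\cX)$. Take a cycle of at most $T$ periods, with utilities $v_j$, probabilities $p_j$ and steps $\Delta_j=v_j-v_{j+1}$. Strong convexity gives $\sum_jp_j'\Delta_j\ge(c/2)\sum_j\|\Delta_j\|^2$. For a $K\times K$ matrix $M$,
\[
\Big|\sum_jp_j'M\Delta_j\Big|=\Big|\sum_j(p_j-p_1)'M\Delta_j\Big|\le CT\|M\|\sum_j\|\Delta_j\|^2 .
\]
Hence $(I+M)u$ satisfies all the cyclic monotonicity inequalities whenever $\|M\|\le c/(2CT)$.\hfill$\blacksquare$

\subsection{The Number of Periods}

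We now show that short panels fail even in the linear model. View pairs $\{k,l\}$ as edges of a graph on $\{0,\dots,K\}$. For $d\le K$, say that $B$ is in \emph{general position} if, for every set of $d$ edges that contains no cycle, the $d$ vectors $\beta^k-\beta^l$ are linearly independent. This holds for almost every $B$, because the corresponding vectors $e^k-e^l$ are independent. For $d=2$ it says that no two of the differences are parallel.

\begin{theorem}[\textbf{Necessary Number of Periods}]\label{thm:few}
Let $T\ge2$ and $(T-1)(d-1)<K$. Let Assumption \textup{\ref{ass:stat}} hold, and let $u(z)=B'z$ with $B$ in general position. Suppose that on each compact subset of $\R^K$, uniformly in $x$, the density of $F_x$ is bounded away from zero and $H(\cdot|x)$ is bounded and uniformly continuous. Then $\Theta$ contains $z\mapsto b'z$ for every $b$ in a neighborhood of $B$ in $\R^{d\times K}$.
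\end{theorem}

Under these conditions a single regressor is not enough for any $T$. For two regressors, Theorems \ref{thm:generic} and \ref{thm:few} meet.

\begin{corollary}\label{cor:exact}
Let $d=2$, let $B$ be in general position, let $F$ be regular with a positive continuous density, and let Assumption \textup{\ref{ass:true}(a)} hold. If $2\le T\le K$, then for every $\mu\in\cM$ all matrices near $B$ are observationally equivalent to $B$. If $T\ge K+1$, then $B$ is point identified up to a positive scale for generic $\mu\in\cM$.
\end{corollary}

\section{Estimation and Asymptotic Normality}

In the linear model, (\ref{eq:sym}) is linear in the candidate matrix, so $B$ can be estimated by an eigenvector. Normalize the Frobenius norm $\|B\|$ to one. The estimator uses only two periods, because it exploits the smoothness of the true model. This is compatible with Theorem \ref{thm:few}, whose competing models need not satisfy Assumption \ref{ass:true}(b). In the short panels covered by that theorem, smoothness is an identifying restriction. Under the conditions of Theorem \ref{thm:sym} it is only a regularity condition.

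Let $Z=(X_1+X_2)/2$ and $\Delta=X_2-X_1$ have joint density $g$, and put
\begin{align*}
q(z,\delta)&=g(z,\delta)\,E[Y_2-Y_1\,|\,Z=z,\Delta=\delta],\\
V(z,\delta)&=g(z,\delta)\,E[(Y_2-Y_1)(Y_2-Y_1)'\,|\,Z=z,\Delta=\delta].
\end{align*}
Choose smooth weights $\omega_1,\dots,\omega_N$ with compact support in $\cX$. For an integer $s\ge1$, choose a bounded, odd, compactly supported kernel $\kappa:\R^d\to\R^d$ with $\int e\,\kappa(e)'de=I$ and $\int e^\alpha\kappa(e)\,de=0$ for all multi-indices with $2\le|\alpha|\le s$. Define
\begin{equation}\label{eq:gamma}
\hat\Gamma_j=\frac1{nh^{d+1}}\sum_{i=1}^n\omega_j(Z_i)\,(Y_{i2}-Y_{i1})\,\kappa(\Delta_i/h)' .
\end{equation}
For $\Gamma=(\Gamma_1,\dots,\Gamma_N)$, let $\Lambda(\Gamma)$ be the linear map $b\mapsto(b\Gamma_j-\Gamma_j'b')_{j\le N}$. The estimator is
\begin{equation}\label{eq:est}
\hat B\in\arg\min_{\|b\|=1}\|\Lambda(\hat\Gamma)b\|^2,\qquad\text{with the sign chosen so that }\tr(\hat B\hat\Gamma_1)\ge0 .
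\end{equation}

\begin{assumption}\label{ass:est}
\textup{(a)} The panel formed by the first two periods satisfies Assumptions \textup{\ref{ass:stat}} and \textup{\ref{ass:true}(b)} with $u(z)=B'z$. Write $H_z=H(B'z|(z,z))$ for this panel.

\textup{(b)} On a neighborhood of $\cX\times\{0\}$, the functions $g$ and $V$ are continuous and $q$ is $C^{s+1}$.

\textup{(c)} Let $\bar H_j=\int\omega_j(z)g(z,0)H_z\,dz$ and $\Gamma_j=\bar H_jB'$. The matrix $\bar H_1$ is positive definite, and the null space of $\Lambda(\Gamma)$ is spanned by $B$.
\end{assumption}

Suppose that $g(z,0)>0$ and that only multiples of $B$ make $bH_zB'$ symmetric for all $z$. Then finitely many weights satisfying (c) exist, because $b$ ranges over a finite-dimensional space.

\begin{theorem}[Asymptotic Normality]\label{thm:est}
Let Assumption \textup{\ref{ass:est}} hold, and let $nh^{d+2}\to\infty$ and $nh^{d+2+2s}\to0$. Then $\sqrt{nh^{d+2}}(\hat\Gamma-\Gamma)\to_dW$, where $W$ is centered Gaussian, and
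\[
\sqrt{nh^{d+2}}\,(\hat B-B)\to_d-\Lambda(\Gamma)^+\Lambda(W)B ,
\]
where $+$ denotes the Moore--Penrose inverse.
\end{theorem}

The rate does not involve the number of alternatives. The variance can be large when the second smallest singular value of $\Lambda(\Gamma)$ is close to zero, and the sample analogue of that value is a natural diagnostic.

\section{Related Models: Cross-Sectional and Aggregate Data}

\subsection{Cross-Sectional Data}

Suppose now that each agent is seen once and has utilities $u^k(X)+\zeta^k$, where $\zeta$ is independent of $X\in\cX$ and has distribution $F$. Competing models must also have absolutely continuous shocks independent of $X$. The rank condition is defined as before, with $H_F(u(z))$ in place of $H_{z,w}$. Some restriction on $u$ is needed here, since the observed log odds always rationalize the data with logit shocks. Additivity is generically enough.

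\begin{theorem}\label{thm:cs}
Let $F$ be regular, let $u$ be $C^1$ and satisfy Assumption \textup{\ref{ass:two}}, and let $X$ fall in each nonempty open subset of $\cX$ with positive probability.

\textup{(a)} If $u\in\cU$ and the rank condition holds in $\cU$, then $u$ is point identified in $\cU$. If $u\in\cU_{\rm add}$, the rank condition holds in $\cU_{\rm add}$ for the shock distribution $F*\mu$, for generic $\mu\in\cM_0$.

\textup{(b)} Let $u(z)=B'z$ with $B$ of rank $d$, let $F$ have a positive continuous density, and let $p_F$ be $C^\infty$. Then $u$ is point identified in $\cU_{\rm lin}$ if and only if the rank condition holds in $\cU_{\rm lin}$.

\textup{(c)} Let $u(z)=B'z$ with $\|B\|=1$, and let $p_F$ and the density $g_X$ of $X$ on $\cX$ be $C^{s+1}$. Let Assumption \textup{\ref{ass:est}(c)} hold with $g(z,0)=g_X(z)^2$ and $H_z=H_F(B'z)$. Compute the average \textup{(\ref{eq:gamma})} over all pairs of agents, treating each pair as two periods. If $nh^{d+2}\to\infty$ and $nh^{2s}\to0$, then $\sqrt n(\hat B-B)$ converges in distribution to a centered Gaussian matrix.
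\end{theorem}

The bandwidth conditions in (c) can be met when $2s>d+2$. With two regressors, $s=3$ suffices for every $K$.

\medskip
\noindent\textbf{Example 3 (An Exception).} Let $K=3$ and $u(z)=(z_1,z_2,z_1+z_2)'$, with logit shocks. The choice amounts to two independent binary decisions. For $\tilde u(z)=(z_1,0,z_1)'$, the matrix in (\ref{eq:sym}) is diagonal, so the rank condition fails. By part (b), $B$ is not identified. The same competing models, coupled over time as at the end of the proof of Theorem \ref{thm:few}, work in a panel with $A=0$ and any $T$. The word ``generic'' therefore cannot be removed from Theorem \ref{thm:generic}.

\subsection{Aggregate Panel Data}

Shi, Shum and Song also consider market shares observed in many regions, with region fixed effects. In the large-market limit the researcher sees $X$ and $S_t=p_F(u(X_t)+A)$ for $t=1,\dots,T$. We allow a competing model to use a different absolutely continuous shock distribution in each region, constant over time. Because shares are observed region by region, the fixed effects are not averaged out, and genericity is not needed.

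\begin{theorem}\label{thm:agg}
Let $T\ge K+1$, let $F$ be regular, and let $u$ be $C^1$ and satisfy Assumption \textup{\ref{ass:two}}. Suppose that $(X,A)$ falls in each nonempty open subset of $\cX^T\times\mathcal A$ with positive probability. If $\mathcal A=\R^K$, or if $\mathcal A$ is a nonempty open set and $p_F$ is real analytic, then $u$ is point identified in $\cU_{\rm all}$.
\end{theorem}

\section{Conclusions}

Distribution-free identification of multinomial choice models does not require regressors that are specific to alternatives. Under the support and regularity conditions above, two continuous characteristics of the agent generically suffice for any number of alternatives, with or without fixed effects. When only stationarity is maintained, the cost with two regressors is a panel with as many periods as there are alternatives.

Some questions remain open. For $d\ge3$ there is a gap between the sufficient length $K+1$ and the necessary length $1+K/(d-1)$. We have not shown that $K+2$ periods are necessary for unrestricted utilities. Our results concern $u$ and not the distribution of the shocks, and we have not studied the efficiency or the finite-sample behavior of the estimator.

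\appendix
\section{Appendix: Proofs}

Define the differential operator
\[
\sD=(-1)^{K+1}\,\partial_1\cdots\partial_K\,(\partial_1+\dots+\partial_K).
\]
We have $\sum_k\partial_km(v)=1-1\{v\le0\}$ almost everywhere, and $\sum_k\partial_kG_F(v)=1-\Pr(\zeta\le-v)$. If $f$ is the density of $F$ and $\delta_0$ is the unit mass at zero, then in the sense of distributions
\begin{equation}\label{eq:D}
\sD m=\delta_0,\qquad \sD G_F(v)=f(-v).
\end{equation}

\begin{proof}[Proof of Lemma \textup{\ref{lem:shift}}]
Let $C_1,\dots,C_N\in\Sym$ satisfy $\sum_j\tr\{C_jH_F(v_j+a)\}=0$ for all $a$. We must show that every $C_j$ is zero. The identity reads $\sum_j(\nabla'C_j\nabla)G_F(v_j+\cdot)=0$. Apply $\sD$, use (\ref{eq:D}), and take Fourier transforms. This gives
\[
\Big\{\sum_j(\xi'C_j\xi)\,e^{\mathrm i\xi'v_j}\Big\}\,E\big[e^{\mathrm i\xi'\zeta}\big]=0\qquad\text{for all }\xi\in\R^K .
\]
The characteristic function is nonzero near the origin. The expression in braces is analytic, so it vanishes identically. Exponentials with distinct frequencies are linearly independent over the polynomials. Hence $\xi'C_j\xi\equiv0$, and $C_j=0$.
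\end{proof}

\begin{proof}[Proof of Theorem \textup{\ref{thm:sym}}]
Fix $\tilde u\in\Theta$ and $(z,w)$. Let $b=D\tilde u(z)'$ have columns $b^1,\dots,b^K$, put $b^0=0$, and let $J=H_{z,w}Du(z)$. Let $M$ be any $d\times d$ matrix such that $M+M'$ is negative definite. For small $h>0$, let $x(h)$ be the history whose entry $k+1$ is $z+hMb^k$, for $k=0,\dots,K$, and whose remaining entries are $w$. Define
\[
\sigma(k)=1+\min\{l:b^l=b^k\},
\]
so that $x_{\sigma(k)}(h)=z+hMb^k$.

If $\sigma(k)=\sigma(l)$, then (\ref{eq:adverse}) holds with equality at every history. Otherwise $b^k\ne b^l$, and
\[
(\tilde u^k-\tilde u^l)(x_{\sigma(k)}(h))-(\tilde u^k-\tilde u^l)(x_{\sigma(l)}(h))=h\,(b^k-b^l)'M(b^k-b^l)+o(h)<0
\]
for small $h$. By continuity, $\sigma$ is adverse under $\tilde u$ on a neighborhood of $x(h)$. By Lemma \ref{lem:ineq} and Assumption \ref{ass:true}(a), some history $x$ within distance $h^2$ of $x(h)$ satisfies
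\[
\sum_{k=0}^K\big\{p^k(u(x_{\sigma(k)})|x)-p^k(u(z)|x)\big\}\le0 .
\]
Here we used that the probabilities at $u(z)$ sum to one. Apply the mean value theorem and the joint continuity of $H$. The term $k=0$ is $o(h)$, and the term $k\ge1$ is $h\,e^{k\prime}JMb^k+o(h)$. Dividing by $h$ and letting $h\downarrow0$ gives
\[
\tr(M\,bJ)\le0 .
\]
Take $M=\pm\Omega-\eta I$ with $\Omega$ antisymmetric, and let $\eta\downarrow0$. Then $\tr(\Omega\,bJ)=0$ for every such $\Omega$, so $bJ$ is symmetric. This is (\ref{eq:sym}). Taking $M=-yy'-\eta I$ shows in the same way that $bJ$ is positive semidefinite.

Now let the rank condition hold and let $\tilde u\in\Theta\cap\cU$, so that $\tilde u=\lambda u+c$. At a point where $Du\ne0$, the semidefiniteness of $\lambda\,Du'H_{z,w}Du$ gives $\lambda\ge0$. If $\lambda=0$, then $E[Y_1|X]=E[Y_2|X]$ almost surely. This is impossible, because $p(\cdot|x)$ is injective and $u(x_1)\ne u(x_2)$ on a nonempty open set of histories. Hence $\lambda>0$. Conversely, each $\lambda u+c$ with $\lambda>0$ generates the data with effects $\lambda A-c$ and shocks $\lambda\epsilon_t$.
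\end{proof}

\begin{proof}[Proof of Theorem \textup{\ref{thm:span}}]
We first prove an algebraic fact. Let $b$ and $B$ be $d\times K$ matrices, let $B$ have rank at least two, and let $bSB'$ be symmetric for all $S\in\Sym$. Then $b=\lambda B$ for some $\lambda$. Indeed, regard the rows $b_r$ and $B_r$ as linear forms on $\R^K$. Taking $S=yy'$ gives the polynomial identities $b_rB_j=b_jB_r$. Say that $B_1$ and $B_2$ are independent. Since $B_1$ divides $b_1B_2$ and does not divide $B_2$, we have $b_1=\lambda B_1$. The identity for $r=1$ then gives $b_j=\lambda B_j$ for every $j$.

Part (a) follows at once. In part (b), the fact gives $D\tilde u(z)=\lambda(z)Du(z)$ on a dense set, with $\lambda=\tr(Du'D\tilde u)/\tr(Du'Du)$. By continuity this holds on all of $\cX$. Near any point, two components $u^k$ and $u^l$ have independent gradients, so they can be taken as the first two of a system of $C^1$ coordinates $(y_1,\dots,y_d)$ ranging over a rectangle. In these coordinates $d\tilde u^k=\lambda\,dy_1$. Thus $\tilde u^k$ depends on $y_1$ alone, and so does its derivative $\lambda$. In the same way $\lambda$ depends on $y_2$ alone. So $\lambda$ is locally constant, and hence constant on $\cX$.
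\end{proof}

\begin{proof}[Proof of Theorem \textup{\ref{thm:generic}}]
Assumptions \ref{ass:stat} and \ref{ass:true} hold for every $\mu\in\cM$. By Theorem \ref{thm:sym}, it is enough to establish the rank condition.

\emph{Step 1: tests.} A \emph{test} is a function $\Phi(\mu)$ that is a polynomial in the entries of finitely many matrices (\ref{eq:mix}) and is not identically zero on $\cM$. A test is continuous, and it is a polynomial in $\tau$ along each segment $(1-\tau)\mu+\tau\mu^*$. If $\Phi(\mu^*)\ne0$, that polynomial has finitely many zeros. Hence $\{\Phi\ne0\}$ is open and dense. By Baire's theorem, countably many tests are simultaneously nonzero for generic $\mu$. The same is true in $\cM_0$ for tests that do not vanish identically on $\cM_0$.

\emph{Step 2: part (b).} Let $N=K(K+1)/2$ and fix distinct $w_1,\dots,w_N$. For each $z$ in a countable dense subset of $\cX$, let $\Phi_z$ be the determinant of $(H_{z,w_1},\dots,H_{z,w_N})$ in a basis of $\Sym$. By Lemma \ref{lem:shift} for a single point, there are $a_1,\dots,a_N$ such that the matrices $H_F(u(z)+a_j)$ form a basis. Choose a continuous function $a(\cdot)$ with $a(z,\dots,z,w_j)=a_j$, and let $\mu(\cdot|x)$ be the point mass at $a(x)$. Then $\Phi_z(\mu)\ne0$, so $\Phi_z$ is a test. Step 1 and Theorem \ref{thm:span}(b) give the result.

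\emph{Step 3: tests for part (a).} Fix $w$ and write $H_z$ for $H_{z,w}$. Let $z^1,\dots,z^N$ have distinct values $u(z^j)$, and let $\Pi$ be a nonzero homogeneous polynomial on $\Sym^N$. We claim that $\Pi(H_{z^1},\dots,H_{z^N})$ is nonzero for some $\mu\in\cM_0$. By Lemma \ref{lem:shift}, finitely many tuples $(H_F(u(z^j)+a))_{j\le N}$ form a basis of $\Sym^N$. Their combinations with positive weights fill an open set, on which $\Pi$ cannot vanish identically. By homogeneity the weights can be scaled to sum to one. They then define the required $\mu$.

\emph{Step 4: a finite grid.} Let dots denote derivatives. For additive $u$ and $\tilde u$, (\ref{eq:sym}) implies
\begin{equation}\label{eq:add}
\dot{\tilde u}_r(z_r)'H_z\,\dot u_{r'}(z_{r'})=\dot{\tilde u}_{r'}(z_{r'})'H_z\,\dot u_r(z_r)\qquad(r\ne r').
\end{equation}
Fix $z^\circ\in\cX$, and order the regressors so that $\dot u_1(z_1^\circ)$ and $\dot u_2(z^\circ_2)$ are independent. On a small rectangle around $(z_1^\circ,z_2^\circ)$, these two derivatives remain independent and $(z_1,z_2)\mapsto u_1(z_1)+u_2(z_2)$ is injective. In that rectangle choose a grid of distinct points $(s_i,\bar s_j)$, $i,j=1,\dots,2K$, and keep the other regressors at $z^\circ$. Put $\varphi_i=\dot u_1(s_i)$ and $\psi_j=\dot u_2(\bar s_j)$, and let $H_{ij}$ be the value of $H_z$ at the grid point. The vectors $\alpha_i=\dot{\tilde u}_1(s_i)$ and $\gamma_j=\dot{\tilde u}_2(\bar s_j)$ solve
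\begin{equation}\label{eq:grid}
\alpha_i'H_{ij}\psi_j=\gamma_j'H_{ij}\varphi_i,\qquad i,j=1,\dots,2K .
\end{equation}
This is a system of $4K^2$ equations in $4K^2$ unknowns, and $(\varphi,\psi)$ is always a solution. We exhibit symmetric matrices $H_{ij}$ for which its multiples are the only solutions.

Since $\varphi_i$ and $\psi_j$ are independent, any vectors $y,\bar y$ with $\varphi_i'y=\psi_j'\bar y$ can be written as $y=H_{ij}\psi_j$ and $\bar y=H_{ij}\varphi_i$ with $H_{ij}\in\Sym$. Equation $(i,j)$ then reads $\alpha_i'y=\gamma_j'\bar y$. We choose $(y,\bar y)$ according to the residue of $j-i$ modulo $2K$.
\begin{itemize}
\item For the residues $2,\dots,K$, take $\bar y=0$ and, for each $i$, let $y$ run through a basis of $\varphi_i^\perp$. This forces $\alpha_i=\lambda_i\varphi_i$.
\item For the residues $K+1,\dots,2K-1$, take $y=0$ and, for each $j$, let $\bar y$ run through a basis of $\psi_j^\perp$. This forces $\gamma_j=\bar\lambda_j\psi_j$.
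\item For the residues $0$ and $1$, take $\varphi_i'y=\psi_j'\bar y=1$. This forces $\lambda_i=\bar\lambda_i=\bar\lambda_{i+1}$, so that all the multipliers coincide.
\end{itemize}
Some minor of order $4K^2-1$ of (\ref{eq:grid}) is therefore a nonzero homogeneous polynomial in the $H_{ij}$. By Step 3 it is a test that does not vanish identically on $\cM_0$.

\emph{Step 5: from the grid to $\cX$.} Let $r\ne2$, and let $\theta$ be a rational point of the $r$th side of $\cX$. For $j=1,\dots,K$, obtain $z^j$ from $z^\circ$ by setting coordinate $r$ to $\theta$ and coordinate $2$ to $\bar s_j$. The values $u(z^j)$ are distinct and the $\psi_j$ are nonzero, so Step 3 applies to
\[
\det\big(H_{z^1}\psi_1,\dots,H_{z^K}\psi_K\big).
\]
For $r=2$ define the same determinants with coordinate $1$, $s_j$ and $\varphi_j$ in place of coordinate $2$, $\bar s_j$ and $\psi_j$.

For generic $\mu$, the minor of Step 4 and these countably many determinants are all nonzero. Let $\tilde u\in\cU_{\rm add}$ satisfy (\ref{eq:sym}). By Step 4 there is a $\lambda$ such that $\nu=\tilde u-\lambda u$ has $\dot\nu_1(s_i)=\dot\nu_2(\bar s_j)=0$ for all $i$ and $j$. The function $\nu$ also satisfies (\ref{eq:add}). For $r\neq2$, equation (\ref{eq:add}) at $z^j$ with $r'=2$ gives $\dot\nu_r(\theta)'H_{z^j}\psi_j=0$ for $j=1,\dots,K$, and hence $\dot\nu_r(\theta)=0$. The case $r=2$ is the same with $r'=1$. By continuity $D\nu=0$ on $\cX$, which is the rank condition.
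\end{proof}

\begin{proof}[Proof of Theorem \textup{\ref{thm:est}}]
We have $E[Y_2-Y_1|X_1=x_1,X_2=x_2]=p(B'x_2|x)-p(B'x_1|x)$. Hence $q(z,0)=0$, and the Jacobian of $q$ in $\delta$ at $(z,0)$ is $g(z,0)H_zB'$. A Taylor expansion and the moment conditions on $\kappa$ give
\begin{equation}\label{eq:bias}
E\hat\Gamma_j=h^{-1}\iint\omega_j(z)\,q(z,he)\,\kappa(e)'\,de\,dz=\Gamma_j+O(h^s).
\end{equation}
By the same change of variables, $nh^{d+2}$ times the covariance of entry $(k,r)$ of $\hat\Gamma_j$ and entry $(k',r')$ of $\hat\Gamma_{j'}$ converges to
\[
\int\omega_j(z)\omega_{j'}(z)V_{kk'}(z,0)\,dz\int\kappa_r(e)\kappa_{r'}(e)\,de .
\]
The summands of $\sqrt{nh^{d+2}}\,\hat\Gamma$ are bounded by a multiple of $(nh^d)^{-1/2}$, which tends to zero. The Lindeberg theorem and (\ref{eq:bias}) give the first claim.

The operator $\Lambda(\Gamma)'\Lambda(\Gamma)$ has the simple smallest eigenvalue zero, with eigenvector $B$, and $\tr(B\Gamma_1)=\tr(B\bar H_1B')>0$. So (\ref{eq:est}) is a smooth function of $\hat\Gamma$ near $\Gamma$. Since $\Lambda(\Gamma)B=0$, its derivative in the direction $W$ is
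\[
-\{\Lambda(\Gamma)'\Lambda(\Gamma)\}^+\Lambda(\Gamma)'\Lambda(W)B=-\Lambda(\Gamma)^+\Lambda(W)B .
\]
The delta method completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \textup{\ref{thm:cs}(a)} and \textup{(c)}]
(a) Treat $K+1$ independent agents as the periods of one panel. Assumptions \ref{ass:stat} and \ref{ass:true} hold with $F_x=F$, and each competing model for the cross section is a competing model for this panel. Apply Theorems \ref{thm:sym} and \ref{thm:generic}(a).

(c) We follow the projection argument of Powell, Stock and Stoker (1989). Because $\kappa$ is odd, $\hat\Gamma$ is a U-statistic with a symmetric kernel. Its bias is $O(h^s)=o(n^{-1/2})$ by (\ref{eq:bias}). The kernel has second moment $O(h^{-d-2})$, so the degenerate term of the Hoeffding decomposition has variance $O(n^{-2}h^{-d-2})=o(n^{-1})$. The conditional mean of the $j$th kernel given one observation $(X,Y)=(z,y)$ is
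\[
h^{-1}\int\ell_j(he;z,y)\,\kappa(e)'de,\qquad \ell_j(\delta;z,y)=\omega_j(z+\delta/2)\,g_X(z+\delta)\,\{p_F(B'(z+\delta))-y\}.
\]
Since $\int\kappa=0$ and $\omega_j$ has compact support in $\cX$, this converges boundedly to the Jacobian of $\ell_j$ in $\delta$ at zero. The central limit theorem shows that $\sqrt n(\hat\Gamma-\Gamma)$ is asymptotically centered Gaussian. The delta method applies as in the previous proof.
\end{proof}

\begin{proof}[Proof of Theorem \textup{\ref{thm:agg}}]
By Lemma \ref{lem:assign}, a competing $\tilde u$ implies $\sum_kS^k_{\sigma(k)}\le1$ almost surely when $\sigma$ is adverse. Fix $z\in\cX$ and $a\in\mathcal A$. Repeat the proof of Theorem \ref{thm:sym}, choosing a value of $(X,A)$ within $h^2$ of $(x(h),a)$. It shows that $D\tilde u(z)'H_F(u(z)+a)Du(z)$ is symmetric and positive semidefinite. As $a$ ranges over $\mathcal A$, the matrices $H_F(u(z)+a)$ span $\Sym$. This is Lemma \ref{lem:shift}, combined with analytic continuation when $\mathcal A\neq\R^K$. The proof of Theorem \ref{thm:span}(b) gives $\tilde u=\lambda u+c$, and semidefiniteness gives $\lambda\ge0$. Finally, $\lambda=0$ would force $S_1=S_2$ almost surely, which contradicts the injectivity of $p_F$.
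\end{proof}

\section{Appendix: Proofs of the Necessary Conditions}

The first proof changes the shock distribution only where exactly two alternatives compete. Its counting step is related to the classical argument that finitely many projections determine a measure with few atoms (R\'enyi, 1952).

\begin{proof}[Proof of Theorem \textup{\ref{thm:few}}]
The hypotheses imply $d\le K$. By general position and compactness, there is a $c>0$ such that, for all $b$ near $B$, every set of $d$ edges without a cycle and every unit vector $y$, one of these edges satisfies $|(b^k-b^l)'y|\ge c$. Below, $C$ denotes constants that depend neither on such $b$ nor on the history $x$.

Fix $x$ and put $r(z)=p(B'z|x)-p(b'z|x)$. Its Jacobian is $H(B'z|x)B'-H(b'z|x)b'$. Hence the supremum and the Lipschitz constant of $r$ on $\cX$ are at most some $\eta=\eta(b)$, which does not depend on $x$ and tends to zero as $b\to B$.

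\emph{Step 1: interpolation.} We construct piecewise linear functions $\psi_{kl}:\R\to\R$, $k<l$, with supremum and Lipschitz constant at most $C\eta$, such that
\[
\Psi(z)=\sum_{k<l}(e^k-e^l)\,\psi_{kl}\big((b^k-b^l)'z\big)
\]
equals $r(z)$ at $x_1,\dots,x_T$. The vectors $e^k-e^l$ along any spanning tree of $\{0,\dots,K\}$ form a basis of $\R^K$. So constant functions can match $r(x_1)$.

Suppose that $x_1,\dots,x_{t-1}$ have been matched, and let $\rho=\min_{s<t}\|x_t-x_s\|$. If $\rho=0$ there is nothing to do. Otherwise $\|r(x_t)-\Psi(x_t)\|\le C\eta\rho$, by the Lipschitz bounds. Say that period $s<t$ \emph{blocks} the edge $\{k,l\}$ if
\[
|(b^k-b^l)'(x_t-x_s)|<c\,\|x_t-x_s\| .
\]
By the choice of $c$, one period blocks at most $d-1$ edges of any tree. We claim that the edges blocked by no period connect $\{0,\dots,K\}$. If not, the alternatives split into two nonempty groups with every edge between them blocked. Those edges contain a spanning tree, which has $K$ edges. Then $K\le(T-1)(d-1)$, contrary to the hypothesis.

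Choose a spanning tree of unblocked edges and write $r(x_t)-\Psi(x_t)=\sum\theta_{kl}(e^k-e^l)$ along it, where $|\theta_{kl}|\le C\eta\rho$. Add to $\psi_{kl}$ the tent function with height $\theta_{kl}$, center $(b^k-b^l)'x_t$ and half-width $c\rho$. The tents vanish at the projections of all earlier points. Their heights and slopes are at most $C\eta$, because $\cX$ is bounded. The point $x_t$ is now matched as well, and the induction ends after $T$ steps.

\emph{Step 2: a new shock distribution.} Choose $L$ such that $|(b^k-b^l)'z|<L$ for all $k,l$, all $z\in\cX$ and all $b$ near $B$. Leave $\psi_{kl}$ unchanged on $[-L,L]$, set it to zero outside $(-L-1,L+1)$, and interpolate linearly in between. For the edge $\{k,l\}$ use the coordinates $y^j=\zeta^j-\zeta^k$, $j\ne k$. This linear change of variables preserves Lebesgue measure on $\R^K$. Define
\[
g_{kl}(\zeta)=\dot\psi_{kl}(y^l)\prod_{j\ne k,l}1\{-L-1\le y^j\le-L\}.
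\]
This function integrates to zero, is bounded by $C\eta$, and vanishes outside a fixed compact set. At $v=b'z$, no alternative $j\ne k,l$ is chosen on its support, and $k$ is preferred to $l$ exactly when $y^l<v^k-v^l$. So $g_{kl}$ integrates to $\psi_{kl}(v^k-v^l)$ over the region where $k$ is chosen, and to the negative of this over the region where $l$ is chosen.

Let $f_x$ be the density of $F_x$. For $b$ close enough to $B$, the function $f_x+\sum_{k<l}g_{kl}$ is a probability density for every $x$. Its distribution $\tilde F_x$ satisfies
\[
p_{\tilde F_x}(b'x_t)=p(b'x_t|x)+\Psi(x_t)=p(B'x_t|x),\qquad t=1,\dots,T .
\]
The construction is measurable in $x$ if we always take the first admissible tree in a fixed list.

\emph{Step 3: the joint distribution of choices.} Draw $(Y_1,\dots,Y_T,X)$ from the true distribution. Given these values, draw $\tilde\epsilon_t$ from $\tilde F_X$ conditioned on the region where $Y_t$ is the optimal choice at $b'X_t$. By Step 2, the distribution of $\tilde\epsilon_t$ given $X$ is $\tilde F_X$ for every $t$. With $\tilde A=0$, this model satisfies Assumption \ref{ass:stat} and generates the observed choices.
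\end{proof}

\begin{proof}[Proof of Corollary \textup{\ref{cor:exact}}]
For $\mu\in\cM$, the family $\{\mu(\cdot|x)\}$ is weakly compact and hence tight. The densities $\int f(\zeta-a)\mu(da|x)$ are therefore bounded away from zero on compact sets, uniformly in $x$. The matrix (\ref{eq:mix}) is jointly continuous with $x$ ranging over a compact set. So Theorem \ref{thm:few} applies when $T\le K$. General position implies that $B$ has rank two, so Theorem \ref{thm:generic}(a) applies when $T\ge K+1$.
\end{proof}

\begin{proof}[Proof of Theorem \textup{\ref{thm:cs}(b)}]
Sufficiency is part (a). For necessity, let $bH_F(B'z)B'$ be symmetric on $\cX$, where $b$ is not a multiple of $B$. We show that $B_\tau=B+\tau b$ generates the data for small $\tau$.

Put $P(z)=p_F(B'z)$. The vector field $bP$ has a symmetric Jacobian on the convex set $\cX$. It therefore equals $\nabla\phi$ there, where $z^\circ\in\cX$ and
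\[
\phi(z)=\int_0^1(z-z^\circ)'\,b\,P\big(z^\circ+\theta(z-z^\circ)\big)\,d\theta
\]
is smooth on $\R^d$. Define
\[
r_\tau(z)=P(z)-p_F(B_\tau'z),\qquad \rho_\tau(z)=G_F(B'z)+\tau\phi(z)-G_F(B_\tau'z).
\]
Then $\nabla\rho_\tau=B_\tau r_\tau$ on $\cX$. For small $\tau$ let $\pi_\tau=(B_\tau B_\tau')^{-1}B_\tau$, so that $\pi_\tau B_\tau'=I$. Let $\chi$ be smooth, compactly supported, and equal to one on an open ball that contains $B_\tau'\cX$ for all small $\tau$. Set
\[
R_\tau(v)=\chi(v)\big\{\rho_\tau(\pi_\tau v)+r_\tau(\pi_\tau v)'(v-B_\tau'\pi_\tau v)\big\}.
\]
At $v=B_\tau'z$ with $z\in\cX$,
\[
\nabla R_\tau(v)=\pi_\tau'B_\tau r_\tau(z)+(I-\pi_\tau'B_\tau)\,r_\tau(z)=r_\tau(z).
\]
The function $R_\tau(v)$ is smooth in $(\tau,v)$, is supported in a fixed compact set, and vanishes at $\tau=0$. Hence $\sD R_\tau$ integrates to zero and tends to zero uniformly. For small $\tau$, $f(\zeta)+(\sD R_\tau)(-\zeta)$ is therefore a probability density; call its distribution $F_\tau$. By (\ref{eq:D}), $m*\sD R_\tau=(\sD m)*R_\tau=R_\tau$, so $G_{F_\tau}=G_F+R_\tau-R_\tau(0)$. Consequently
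\[
p_{F_\tau}(B_\tau'z)=p_F(B_\tau'z)+r_\tau(z)=P(z)\qquad\text{on }\cX .
\]
For $\tau\ne0$ the matrix $B_\tau$ is not a multiple of $B$, so $u$ is not point identified.
\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Allen, R., and J. Rehbeck (2019): ``Identification with Additively Separable Heterogeneity,'' \emph{Econometrica}, 87, 1021--1054.

Berry, S., and P. Haile (2024): ``Nonparametric Identification of Differentiated Products Demand Using Micro Data,'' \emph{Econometrica}, 92; arXiv:2204.06637.

Bhattacharya, D. (2025): ``Integrability and Identification in Multinomial Choice Models,'' \emph{Journal of Economic Theory}, 223, 105938.

Chamberlain, G. (1980): ``Analysis of Covariance with Qualitative Data,'' \emph{Review of Economic Studies}, 47, 225--238.

Chernozhukov, V., I. Fern\'andez-Val, and W. Newey (2019): ``Nonseparable Multinomial Choice Models in Cross-Section and Panel Data,'' \emph{Journal of Econometrics}, 211, 104--116.

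Chesher, A., A. Rosen, and Y. Zhang (2026): ``The Projection Solution to the Incidental Parameter Problem,'' arXiv:2607.10043.

Gao, W., and M. Li (2020): ``Robust Semiparametric Estimation in Panel Multinomial Choice Models,'' arXiv:2009.00085.

Hoderlein, S., and H. White (2012): ``Nonparametric Identification in Nonseparable Panel Data Models with Generalized Fixed Effects,'' \emph{Journal of Econometrics}, 168, 300--314.

Keane, M. (1992): ``A Note on Identification in the Multinomial Probit Model,'' \emph{Journal of Business and Economic Statistics}, 10, 193--200.

Khan, S., F. Ouyang, and E. Tamer (2021): ``Inference on Semiparametric Multinomial Response Models,'' \emph{Quantitative Economics}, 12, 743--777.

Lee, L.-F. (1995): ``Semiparametric Maximum Likelihood Estimation of Polychotomous and Sequential Choice Models,'' \emph{Journal of Econometrics}, 65, 381--428.

Lewbel, A. (2000): ``Semiparametric Qualitative Response Model Estimation with Unknown Heteroscedasticity or Instrumental Variables,'' \emph{Journal of Econometrics}, 97, 145--177.

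Manski, C. (1987): ``Semiparametric Analysis of Random Effects Linear Models from Binary Panel Data,'' \emph{Econometrica}, 55, 357--362.

Matzkin, R. (1993): ``Nonparametric Identification and Estimation of Polychotomous Choice Models,'' \emph{Journal of Econometrics}, 58, 137--168.

Mbakop, E. (2023): ``Identification in Some Discrete Choice Models: A Computational Approach,'' arXiv:2305.15691.

McFadden, D. (1981): ``Econometric Models of Probabilistic Choice,'' in \emph{Structural Analysis of Discrete Data with Econometric Applications}, MIT Press.

McFadden, D., and M. Richter (1990): ``Stochastic Rationality and Revealed Stochastic Preference,'' in \emph{Preferences, Uncertainty, and Optimality}, Westview Press.

Pakes, A., and J. Porter (2024): ``Moment Inequalities for Multinomial Choice with Fixed Effects,'' \emph{Quantitative Economics}, 15, 1--25.

Powell, J., J. Stock, and T. Stoker (1989): ``Semiparametric Estimation of Index Coefficients,'' \emph{Econometrica}, 57, 1403--1430.

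R\'enyi, A. (1952): ``On Projections of Probability Distributions,'' \emph{Acta Mathematica Academiae Scientiarum Hungaricae}, 3, 131--142.

Shi, X., M. Shum, and W. Song (2018): ``Estimating Semi-parametric Panel Multinomial Choice Models Using Cyclic Monotonicity,'' \emph{Econometrica}, 86, 737--761. We refer to the April 2016 version, arXiv:1604.06145.

S{\o}rensen, J., and M. Fosgerau (2022): ``How McFadden Met Rockafellar and Learned to Do More with Less,'' \emph{Journal of Mathematical Economics}, 100.

\endgroup
\end{document}
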